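# Sensitivity and Selection of the Weights in Infimal Convolution Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ℓ₂-IC and ℓ₂-MIC denoising models combine first- and second-order differences through an infimal convolution with two weights. We study how the restored image depends on these weights, for $N\times N$ images and entrywise $\ell_1$ norms. The worst-case Lipschitz constant is $\Theta(N^{3/2})$ for ℓ₂-MIC, but $2^{\Theta(N^2)}$ for ℓ₂-IC. For both models, it is NP-hard to approximate the best attainable PSNR within $cN$ decibels, where $c>0$ is an absolute constant. If the ratio of the weights is prescribed and the reference image has values in $[1,254]$, there is instead a fully polynomial approximation scheme. The exponential lower bound and the hardness result use high-precision pixel values.

**Keywords:** infimal convolution; image denoising; parameter selection; Lipschitz stability; inapproximability

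## 1. Introduction

The infimal convolution of first- and second-order total variation goes back to Chambolle and Lions [1]. Its discrete form and a modification were studied in [2], and infimal convolution models became test problems for splitting algorithms with parallel sums [3–5]. We use the formulation of Chen, Luo, Tang and Dong [5], where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Problem 1.** *Let $N\ge3$, $n=N^2$ and $C=[0,255]^n$. Let $\mathcal D_1$ and $\mathcal D_2=L\mathcal D_1$ be the first and second differences along the rows and columns of an $N\times N$ image. For $\alpha\in(0,\infty)^2$, let $R_\alpha$ be one of*
$$
\begin{aligned}
(\ell_2\text{-IC})\quad &R_\alpha(x)=\big((\alpha_1\|\cdot\|_1\circ\mathcal D_1)\,\square\,(\alpha_2\|\cdot\|_1\circ\mathcal D_2)\big)(x),\\
(\ell_2\text{-MIC})\quad &R_\alpha(x)=\big((\alpha_1\|\cdot\|_1)\,\square\,(\alpha_2\|\cdot\|_1\circ L)\big)(\mathcal D_1x).
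\end{aligned}
$$
*Given a noisy image $b$, find*
$$x_\alpha(b)=\operatorname*{argmin}_{x\in C}\ \tfrac12\|x-b\|^2+R_\alpha(x).$$

In [5] the weights are tuned against a reference image, after which the two models give almost the same results. This tuning is an optimization problem in its own right.

**Problem 2.** *Given rational images $b,x^\dagger\in C$, maximize over $\alpha$*
$$\mathrm{PSNR}(\alpha)=20\log_{10}\frac{255N}{\|x_\alpha(b)-x^\dagger\|}.$$

We ask how strongly $x_\alpha(b)$ can react to the weights, and whether nearly optimal weights can be found efficiently. For a weighted *sum* of regularizers, the sensitivity is bounded by their Lipschitz constants. In an infimal convolution the weights also move the optimal decomposition, so that argument does not apply.

De los Reyes, Schönlieb and Valkonen studied the existence of optimal weights [6], and derived differentiability results and optimality conditions for smoothed models [7]. On the side of complexity, the Lasso path can have exponentially many pieces [8], and a support-restricted variant of Lasso tuning is NP-complete [9]. The closest result is that of Sugishita and Carvalho [10]: bilevel linear programming is NP-complete with a single upper-level variable. In [8–10] the matrices are designed by the construction. In Problem 1 they are fixed by $N$, and only the images can be chosen.

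We prove three results. First, we determine the order of the Lipschitz constant for ℓ₂-MIC and the order of its logarithm for ℓ₂-IC (Theorem 1). Second, we show that the error in Problem 2 is NP-hard to approximate within a factor exponential in $N$ (Theorem 2). Third, we show that this requires the ratio of the weights to vary: for a fixed ratio and a reference in $[1,254]^n$, the error can be approximated within any factor $1+\varepsilon$ (Theorem 3).

From [10] we borrow the ideas of encoding all truth assignments in one scalar and of enforcing a computation by lexicographic weights. Lemma 3 below is in the spirit of the universality theorems of [11,12].

Section 2 fixes the notation. Section 3 contains the constructions and Theorems 1 and 2. Section 4 treats a fixed ratio, and Section 5 concludes.

## 2. Preliminaries

The pixel $(i,j)$ lies in column $i$ and row $j$, with $j$ increasing upwards. We translate coordinates freely. A *line* is a row or a column, and a *field* is a vector indexed by the edges of the grid. On each line,
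$$(\mathcal D_1x)_{a+1/2}=x_{a+1}-x_a,\quad (Lw)_a=w_{a+1/2}-w_{a-1/2},\quad (L^\top q)_{a+1/2}=q_a-q_{a+1},$$
where $w=0$ beyond the ends. These are the operators of [5], with the zero rows of $\mathcal D_1$ omitted. Thus $Lw$ and $q$ have a horizontal and a vertical entry at each pixel. An image whose second differences vanish along a whole line is constant on it.

We write $\mathbf 1$ for the image with all entries $1$, and $\mathbf 1_Q$ for the indicator of a pixel $Q$. A vector $\xi$ *conforms* to a sign vector $\sigma$ if $|\xi_a|=\sigma_a\xi_a$ for all $a$.

Let $\mathcal W$ be the space of all fields for ℓ₂-MIC, and $\mathcal W=\operatorname{ran}\mathcal D_1$ for ℓ₂-IC. In the latter case $\mathcal W$ is defined by one curl equation per unit square, and $\mathcal W^\perp$ consists of the circulations. On $\mathbb R^n\times\mathcal W$ put
$$\Phi_1=\|\mathcal D_1x-w\|_1,\qquad \Phi_2=\|Lw\|_1,\qquad F_{\alpha,v}=\alpha_1\Phi_1+\alpha_2\Phi_2-\langle v,x\rangle .$$
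Then $R_\alpha(x)=\min_{w\in\mathcal W}(\alpha_1\Phi_1+\alpha_2\Phi_2)(x,w)$. If $p-L^\top q\in\mathcal W^\perp$ and $v=\mathcal D_1^\top p$, then
$$F_{\alpha,v}=\big(\alpha_1\Phi_1-\langle p,\mathcal D_1x-w\rangle\big)+\big(\alpha_2\Phi_2-\langle q,Lw\rangle\big).\tag{1}$$

**Lemma 1.** *The following hold in both models.*

*(i) The map $b\mapsto x_\alpha(b)$ is nonexpansive on $\mathbb R^n$.*

*(ii) Let $x\in C$ and $v=b-x$. If $F_{\alpha,v}\ge0$ everywhere and $F_{\alpha,v}(x,w)=0$ for some $w$, then $x=x_\alpha(b)$. The converse holds if $x\in\operatorname{int}C$.*

*(iii) For $x=x_\alpha(b)$ and $x'=x_{\alpha'}(b)$,*
$$\|x-x'\|^2\le(R_{\alpha'}-R_\alpha)(x)-(R_{\alpha'}-R_\alpha)(x').$$

**Proof.** Statement (i) holds for every proximity operator [13]. The condition in (ii) says that $v\in\partial R_\alpha(x)$. For (iii), add the strong convexity inequalities at the two minimizers. □

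**Definition 1.** *Let $\alpha^0=(3,2)$. A certificate is a pair $(p,q)$ with $q$ integer, $\|p\|_\infty\le3$, $\|q\|_\infty\le2$ and $p-L^\top q\in\mathcal W^\perp$. An entry that attains its bound is called saturated. We set $v_0=\mathcal D_1^\top p=\mathcal D_2^\top q$ and $\mathcal N=\{F_{\alpha^0,v_0}=0\}$.*

By (1), $(x,w)\in\mathcal N$ if and only if $\mathcal D_1x-w$ and $Lw$ vanish at the unsaturated entries of $p$ and $q$, and weakly share their signs at the saturated ones. Hence $\mathcal N$ is a convex cone on which $\Phi_1$ and $\Phi_2$ are linear. Also, $v_0$ is integer and $\|v_0\|_\infty\le12$.

**Lemma 2.** *Let $\varepsilon_0=(12n8^n)^{-1}$. Suppose that $\alpha_i\ge\alpha^0_i-\varepsilon_0$ for $i=1,2$, that $\|v-v_0\|_\infty\le\varepsilon_0$, and that $F_{\alpha,v}\ge0$ on $\mathcal N$. Then $F_{\alpha,v}>0$ outside $\mathcal N$.*

**Proof.** Fixing the signs of $\mathcal D_1x-w$ and $Lw$ divides $\mathbb R^n\times\mathcal W$ into cones on which every $F_{\alpha,v}$ is linear. Each cone is defined by integer rows of Euclidean norm at most $2$, in at most $3n$ variables. A cone defined by a nonzero integer matrix is generated by integer vectors whose entries are bounded by its largest absolute subdeterminant [14]. By Hadamard's inequality, this bound is at most $8^n$.

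At a generator outside $\mathcal N$, the value of $F_{\alpha^0,v_0}$ is a positive integer, while $\Phi_1+\Phi_2+\|x\|_1\le11n8^n$. Hence $F_{\alpha,v}>0$ there. A point outside $\mathcal N$ involves such a generator with a positive coefficient. □

## 3. Main Results

We begin with two technical lemmas. The first shows that a sign pattern of second differences can impose an arbitrary integer linear system. In all constructions, the grid is any square that contains the pixels used, with a margin of three pixels.

**Lemma 3.** *Let $A$ be an integer matrix with $d$ columns and no zero row. Let $P=\{t\ge0:At=0\}$ contain a vector $\bar t$ with positive entries. There is an explicit linear map $E$ from $\ker A$ to images, supported in a square of side $O(d+\sum|A_{ij}|)$, with the following properties, where $\sigma=\operatorname{sgn}(\mathcal D_2E\bar t)$.*

*(i) $Et$ vanishes for $j\le-2$ and for $i\le-1$, and $Et(1,-1)=-t_1$. For each $a$, a fixed pixel of row $0$ has the value $\pm2t_a$. Moreover, $\|Et\|\le2N^2\|t\|_\infty$.*

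*(ii) No two consecutive entries of $\sigma$ on a line are both nonzero, and $\mathcal D_2Et$ conforms to $\sigma$ for all $t\in P$.*

*(iii) Let $y$ vanish on the leftmost column. Suppose that its horizontal second differences for $j\ge-2$ and its vertical ones for $j\ge-1$ conform to $\sigma$. Then $y=Et$ on the rows $j\ge-2$, for some $t\in P$.*

**Proof.** Write $A=A^+-A^-$ with its positive and negative parts, and introduce a copy $t'$ of $t$. Number the equations of the system $t-t'=0$, $A^+t-A^-t'=0$ by $J=1,\dots,m$. Write each equation as a sum of terms $+t_a$ and $-t'_a$, with repetitions.

Place all terms in slots $s=1,2,\dots$. The terms of one variable form a block. The blocks are ordered $t_1,\dots,t_d,t'_1,\dots,t'_d$ and are separated by two empty slots. Let $\nu_s$ be the signed term in slot $s$ and $J(s)$ its equation. For all other integers $s$ put $\nu_s=J(s)=0$. Set
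$$S_{J,s}=\sum_{l\le s,\ J(l)\ge J}\nu_l .$$
Define $f_0,\dots,f_m$ on $\mathbb Z$ by linear interpolation of
$$f_0(2s-1)=(-1)^s\nu_s,\qquad f_J(2s)=2(-1)^sS_{J,s}\quad(J\ge1).\tag{2}$$
Then $f_J(2s-1)$ equals $(-1)^s\nu_s$ if $J\le J(s)$, and $0$ otherwise. With $\Lambda(j)=\max\{2-|j|,0\}$, put
$$Et(i,j)=\sum_{J=0}^m(-1)^J\Lambda(j-4J)f_J(i).\tag{3}$$
Since $At=0$, the profiles vanish beyond the last slot. At most $N/2$ slots are used, so $\|Et\|_\infty\le2N\|t\|_\infty$, and (i) follows.

(ii) The vertical second differences vanish in odd rows. In even rows they are constant multiples of $f_J(i)$ or of $f_J(i)-f_{J+1}(i)$. The horizontal ones are constant multiples of the second differences $\Delta f_J(i)$, which vanish at even $i$ for $J=0$ and at odd $i$ for $J\ge1$. This proves the first claim.

Let $t\in P$. In each equation the nonnegative terms come first and the total is zero, so $S_{J,s}\ge S_{J+1,s}\ge0$. Therefore $f_J(i)$ and $f_J(i)-f_{J+1}(i)$ have fixed signs on $P$ for $J\ge1$. Each of $f_0(i)$ and $\Delta f_0(i)$ involves at most one variable, and $f_0=f_1$ at odd points. The remaining expressions are
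$$
\begin{aligned}
\Delta f_J(2s)&=(-1)^{s+1}(S_{J,s-1}+2S_{J,s}+S_{J,s+1}),\\
(f_1-f_0)(2s)&=\tfrac12(-1)^s(S_{1,s-1}+2S_{1,s}+S_{1,s+1}).
\end{aligned}
$$
Thus every entry of $\mathcal D_2Et$ has a fixed sign on $P$. Since $\bar t$ lies in the relative interior of $P$, the second claim follows.

(iii) Every row $j\ge-2$ on which $E\bar t$ vanishes is constant in $y$, hence zero. The vertical conditions in odd rows then give $y$ the form (3), with some profiles $\tilde f_J$. These inherit every relation $f_J(i)=0$, $f_J(i)=f_{J+1}(i)$ or $\Delta f_J(i)=0$ that holds for $\bar t$.

In particular, $\tilde f_0$ vanishes at empty slots and between adjacent slots of a block, and it interpolates its values at odd points. So it has the form (2) for some $t,t'$. These are nonnegative by the vertical sign conditions in row $0$. The relations between the profiles determine all values $\tilde f_J(2s-1)$. Starting from $\tilde f_J(0)=0$, the relations $\Delta\tilde f_J(2s-1)=0$ then give (2) for $J\ge1$. Finally, $\tilde f_J$ vanishes beyond the last slot, so the sum of the equations $J,\dots,m$ holds for each $J$. Hence $t=t'\in P$. □

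The second lemma couples the variable $t_1$ to the weight $\alpha_1$. For ℓ₂-IC, we attach to $t_1$ an exponentially growing image $u$. It can pass from one part of the decomposition to the other without appearing in their sum.

**Lemma 4.** *In the setting of Lemma 3, let $h,k\ge1$. For each model there is a certificate such that*
$$\mathcal N=\{(Et+t_1u+z+c\mathbf 1,\ \mathcal D_1Et+t_1w_u):\ t\in P,\ z\in Z,\ c\in\mathbb R\}.\tag{4}$$
*Here $w_u$ is a fixed field, the image $u$ and the convex cone $Z$ are supported in the rows $j\le-3$, and $\mathbf 1_Q\in Z$ for some pixel $Q$. These additions occupy $3h+O(1)$ columns and $4k+O(1)$ rows. Furthermore:*

*(i) For ℓ₂-MIC, $\|u\|=1$, $Z=\mathbb R_+\mathbf 1_Q$, and $\Phi_1=3t_1+4z(Q)$ on $\mathcal N$.*

*(ii) For ℓ₂-IC, $u\in Z$, $\|u\|_\infty=2^{hk}$, and $\Phi_1=\langle r,x\rangle-\Gamma t_1$ on $\mathcal N$, where $\|r\|\le4N$ and $\Gamma\ge2^{hk}$.*

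**Proof.** On the rows $j\ge-2$ take $q=2\sigma$, except that the vertical entry at $(1,-2)$ is set to $0$. By Lemma 3(ii), $|L^\top q|\le2$ on the edges within this region. Let $Q_0=(1,-3)$.

(i) Let $Q=(-3,-7)$. Give $q$ the values $(1,-2,1)$ centred at $Q$ in both directions, and centred at $Q_0$ horizontally. Give it the vertical values $1$ at $(1,-4)$ and $-2$ at $Q_0$. All other entries for $j\le-3$ are zero. Then $p=L^\top q$ defines a certificate. Its saturated edges are the four edges at $Q$ and the left, right and lower edges at $Q_0$.

Let $(x,w)\in\mathcal N$, so that $w=\mathcal D_1x$ off these seven edges. The leftmost column of $x$ is constant, and we subtract this constant. Then every row $j\le-2$ other than $-3$ and $-7$ vanishes. By the vertical conditions, those two rows vanish off $Q_0$ and $Q$. Lemma 3(iii) gives $x=Et$ for $j\ge-2$, and the condition at $(1,-2)$ gives $x(Q_0)=t_1$. On each saturated edge $w=0$, because $Lw$ vanishes at its outer endpoint. The sign conditions at $Q$ say that $x(Q)\ge0$.

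Thus $(x,w)$ has the form (4), where $u=\mathbf 1_{Q_0}$ and $w_u$ is the restriction of $\mathcal D_1u$ to the upper edge at $Q_0$. Conversely, these pairs satisfy all the sign conditions, and $\Phi_1=3t_1+4z(Q)$.

(ii) *The image $u$.* Consider the lattice path that starts at $(1,-2)$ and descends to $(1,-5)$. It then runs $k$ times between the columns $1$ and $3h+3$, alternately to the right and to the left, and descends four steps after each run. Its pixels in even rows or in columns $i\equiv2\pmod3$ are called *pivots*.

Removing the pivots cuts the path into *groups* of four kinds: straight single pixels, corner pixels, $hk$ horizontal pairs, and the end pixel. To the end pixel we adjoin its left and right neighbours, and we call this group the *cap*.

Let $u=0$ off the groups and $u(Q_0)=1$. Along the path, the value is negated across each pivot and doubled inside each pair:
$$1,\ 0,\ -1,\ 0,\ 1,\ 2,\ 0,\ -2,\ -4,\ 0,\ 4,\ 8,\ \dots$$
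The side pixels of the cap receive half the value of its middle pixel.

For $j\le-3$ put $q=2\operatorname{sgn}(\mathcal D_2u)$, except that the horizontal entries at the side pixels of the cap are $\operatorname{sgn}u$. Thus $q$ is unsaturated, in the direction of the path, at each pivot and at the first pixel of each pair. It is also unsaturated horizontally at the sides of the cap.

*The field $p$.* We look for a circulation $\psi$ such that $p=L^\top q-\psi$ equals $3\operatorname{sgn}(\mathcal D_1u)$ on the edges that meet a group, and $|p|<3$ elsewhere. The first requirement prescribes the flow from a group pixel $a$ to a neighbour $a'$ as
$$q_a-q_{a'}-3\operatorname{sgn}(u_{a'}-u_a),$$
where $q$ is taken in the direction of the edge. For a group on which $u>0$, the values are as follows. For $u<0$ all signs are reversed.

| Group | Flows leaving the group, in cyclic order | Bound on $\lvert\phi\rvert$ |
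|---|---|---|
| straight pixel | $1,-1,1,-1$ | $1/2$ |
| corner | $1,1,-1,-1$ | $1$ |
| pair | $3,-1,-1,1,-1,-1$ | $3/2$ |
| cap | $1,-1,2,-1,-1,-1,2,-1$ | $3/2$ |

Each list starts with the edge to the preceding pivot. Inside a pair, one unit flows from the second pixel to the first. Inside the cap there is no flow. So the flow is conserved at every group pixel.

Consequently, on the edges that meet a group, the flow is a combination of the unit circulations around the squares touching that group. The coefficients $\phi$ are the partial sums of the list, up to a sign and an additive constant. Centring them gives the bounds in the table. The value $|\phi|=3/2$ occurs only at the two squares between a pair and its preceding pivot, and at the two lower corner squares of the cap. No square touches two groups. Let $\psi$ be the sum of all these weighted circulations.

Now take an edge that meets no group. There $|L^\top q|\le2$, and $\psi=0$ unless the edge borders a square touching a group. On such bordering edges $L^\top q=0$ and $|\psi|\le\frac32+1$, with at most four exceptions. These are the two upper vertical bordering edges of $Q_0$, and the two lower vertical bordering edges of the straight pixel before the cap. On them $|\psi|=\frac12$. In every case $|p|\le\frac52$, so $(p,q)$ is a certificate.

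*The cone.* Write $w=\mathcal D_1y$ and $z=x-y$. The complement of the groups is connected. Hence the conditions imposed by $p$ say that, up to a constant, $z$ belongs to
$$Z=\{z:\ z=0\text{ off the groups, and }\mathcal D_1z\text{ conforms to }\operatorname{sgn}\mathcal D_1u\}.$$
This cone contains $u$ and $\mathbf 1_Q$ with $Q=Q_0$.

Consider the conditions imposed by $q$, and subtract from $y$ its constant value on the leftmost column. All even rows $j\le-2$ then vanish. By the vertical conditions, the odd rows $j\le-3$ vanish off the groups. Lemma 3(iii) gives $y=Et$ for $j\ge-2$. The unsaturated entries along the path and in the cap now force $y=Et+t_1u$. Conversely, this image satisfies all the conditions. This proves (4) with $w_u=\mathcal D_1u$.

Finally, let $r=\mathcal D_1^\top\operatorname{sgn}(\mathcal D_1u)$ and $\Gamma=\langle r,u\rangle=\|\mathcal D_1u\|_1$. The image $r$ is orthogonal to $\mathbf 1$ and to $Et$, and $\|r\|_\infty\le4$. Therefore $\Phi_1=\langle r,z\rangle=\langle r,x\rangle-\Gamma t_1$ on $\mathcal N$. □

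### 3.1. Dependence of the Restored Image on the Weights

For each model define
$$\operatorname{Lip}_N=\sup_{b\in C}\ \sup_{\alpha\ne\alpha'}\frac{\|x_\alpha(b)-x_{\alpha'}(b)\|}{\|\alpha-\alpha'\|_\infty}.$$

**Theorem 1.** *Consider Problem 1.*

*(i) For ℓ₂-MIC, $(N-2)\sqrt N\le\operatorname{Lip}_N\le16N^{3/2}$.*

*(ii) For ℓ₂-IC, $2^{N^2/12-O(N)}\le\operatorname{Lip}_N\le28N^34^{N^2}$. The lower bound holds already for weights in an arbitrarily small neighbourhood of $(3,2)$.*

**Proof.** *Upper bounds.* Fix $\alpha$, and let $w_\alpha(x)$ be the lexicographically smallest minimizer in the definition of $R_\alpha(x)$. It is continuous in $x$, because its coordinates are the values of successive linear programs whose right-hand sides depend continuously on $x$.

As an extreme point of the set of minimizers, $w_\alpha(x)$ solves a nonsingular square system. Its equations are chosen from $w_e=(\mathcal D_1x)_e$, $(Lw)_a=0$, and the equations of $\mathcal W$. Each such system defines a linear map $x\mapsto Wx$. Suppose that $(\Phi_1+\Phi_2)(x,Wx)\le M\|x\|$ for all these finitely many maps. The $\Phi_i$ are seminorms, so subdividing the segment from $x$ to $x'$ gives
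$$\sum_{i=1}^2|\Phi_i(x,w_\alpha(x))-\Phi_i(x',w_\alpha(x'))|\le M\|x-x'\|.$$
Along the segment $\alpha(s)$ from $\alpha$ to $\alpha'$, the derivative of $R_{\alpha(s)}(x)$ is almost everywhere $\sum_i(\alpha_i'-\alpha_i)\Phi_i(x,w_{\alpha(s)}(x))$. Hence $R_{\alpha'}-R_\alpha$ is Lipschitz with constant $M\|\alpha'-\alpha\|_\infty$. By Lemma 1(iii), $\operatorname{Lip}_N\le M$.

For ℓ₂-MIC, each entry of $Wx$ is zero or equals an entry of $\mathcal D_1x$ on the same line. A line therefore contributes at most $4N$ times its largest absolute first difference. Summing over the $2N$ lines gives at most $4N\sqrt{2N}\,\|\mathcal D_1x\|\le16N^{3/2}\|x\|$.

For ℓ₂-IC, the system has at most $2n$ integer rows of norm at most $2$. Cramer's rule and Hadamard's inequality give $\|Wx\|_\infty\le4^n\|\mathcal D_1x\|_1$. We have $\|\mathcal D_1x\|_1\le4N\|x\|$ and $\Phi_1+\Phi_2\le\|\mathcal D_1x\|_1+3\|w\|_1$. So we may take $M=28N^34^n$.

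*Lower bound in (i).* Let $\alpha$ be near $(1,N/2-3/4)$, so that $\eta=2\alpha_2-(N-2)\alpha_1$ lies in $(0,\alpha_1)$. On each row let the horizontal entries of $q$ decrease from $\alpha_2$ to $-\alpha_2$, by $\eta$ on the first edge and by $\alpha_1$ on every other edge. Let the vertical entries be zero, and put $v(\alpha)=\mathcal D_2^\top q$.

Let $x$ be close to $128\cdot\mathbf 1$ and have identical rows. Suppose that the first difference of a row is positive and strictly smaller than its other differences. Take $w$ equal to that first difference on horizontal edges and zero on vertical edges. By (1) with $p=L^\top q$ and Lemma 1(ii), $x=x_\alpha(b)$ for $b=x+v(\alpha)$.

The conditions on $x$ are open among images with identical rows. Hence $x_{\alpha'}(b)=b-v(\alpha')$ for $\alpha'$ near $\alpha$. The $N$ entries in the first column of $v(\alpha)$ equal $-\eta$, whose derivative in $\alpha_1$ is $N-2$. This gives the bound.

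*Lower bound in (ii).* Apply Lemmas 3 and 4 with $d=1$, with no rows in $A$, and with $h=N/3-O(1)$ and $k=N/4-O(1)$. The norm of $e=E(1)$ is an absolute constant. Both profiles in (2) have sum $-4$, so $e\perp\mathbf 1$. Hence $\langle e,x\rangle=\|e\|^2t_1$ on $\mathcal N$. For small $\delta>0$ put
$$\lambda=\|e\|^2/\Gamma,\qquad \alpha=(3+\delta\lambda,2),\qquad b=128\cdot\mathbf 1+\delta u+v_0 .$$
Taking $t_1=0$ and $z=\delta u$ in (4) shows that $x_{\alpha^0}(b)=128\cdot\mathbf 1+\delta u$.

Let $v=v_0+\delta(\lambda r-e)$. By Lemma 4(ii), $F_{\alpha,v}$ vanishes on $\mathcal N$. By Lemma 2, it is nonnegative everywhere. Taking $t_1=\delta$ and $z=0$ in (4) therefore shows that
$$x_\alpha(b+\delta\lambda r)=128\cdot\mathbf 1+\delta u+\delta e .$$
By Lemma 1(i), $\|x_\alpha(b)-x_{\alpha^0}(b)\|\ge\delta\|e\|-4N\delta\lambda$. Dividing by $\delta\lambda$ gives $\operatorname{Lip}_N\ge2^{hk}/\|e\|-4N$. □

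**Remark 1.** *The exponential amplification concerns small changes. If $b\in C$ and $\alpha\le\alpha'\le(1+\varepsilon)\alpha$, then Lemma 1(iii) and $R_\alpha(x_\alpha(b))\le\|b\|^2/2$ give $\|x_\alpha(b)-x_{\alpha'}(b)\|\le255N\sqrt{\varepsilon/2}$. Theorem 1 shows that for ℓ₂-IC this Hölder estimate cannot be replaced by a Lipschitz estimate with a constant polynomial in $N$.*

### 3.2. Hardness of Selecting the Weights

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for each model. Given rational $b,x^\dagger\in[1,254]^n$ and a rational $\epsilon>0$, it is NP-hard to distinguish between:*

*(a) $\|x_\alpha(b)-x^\dagger\|\le\epsilon$ for some $\alpha\in[2,4]\times\{2\}$;*

*(b) $\|x_\alpha(b)-x^\dagger\|>10^{cN/20}\epsilon$ for all $\alpha\in(0,\infty)^2$.*

*In particular, unless P = NP, no polynomial-time algorithm finds weights whose PSNR is always within $cN$ decibels of the supremum.*

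**Proof.** We reduce from 3-SAT. Take a formula with $V$ variables and $K$ clauses.

*Step 1: a circuit with two inputs.* Given $\theta$ and $\tau$, put $s_1=\theta-\tau$ and
$$\gamma_i^\pm=\max\{\pm s_i,0\},\qquad s_{i+1}=3\gamma_i^++3\gamma_i^--2\tau\qquad(1\le i\le V).$$
The gates $\gamma_i^\pm$ represent the two literals of variable $i$. Each clause has a gate $\max\{\tau-3\Sigma,0\}$, where $\Sigma$ is the sum of its literal gates. The output gate is $o=\max\{\tau-\Sigma',0\}$, where $\Sigma'$ is the sum of the clause gates.

Suppose that the formula is unsatisfiable and $\tau\ge0$. At most one of $\gamma_i^\pm$ is positive, so some clause has $\Sigma=0$. Hence $o=0$.

Suppose that it is satisfiable. Put $\tau=1$, $s_{V+1}=0$ and $s_i=\pm(s_{i+1}+2)/3$, with the signs of a satisfying assignment. Then $\frac13\le|s_i|\le1$ for $i\le V$. For $\theta^*=s_1+1\in[0,2]$, all gates lie in $[0,1]$ and $o=1$.

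List the gates in order as $\gamma_j=\max\{l_j,0\}$ for $1\le j\le G$, with $\gamma_G=o$. Each $l_j$ is an integer linear form in $\theta$, $\tau$ and earlier gates. Its absolute coefficients sum to at most $H=K+10$.

*Step 2: the cone.* Let $T=2^\beta$ with an integer $\beta\ge G$. Regard $\theta,\tau,\gamma_1,\dots,\gamma_G$ and one further variable $\kappa$ as independent. Let $t$ have the entries
$$t_1=\theta,\quad\tau,\quad\kappa,\quad\gamma_j,\quad\gamma_j-l_j,\quad2^i\tau\ \ (1\le i\le7\beta),\quad2^io\ \ (1\le i\le2\beta).$$
Let $At=0$ express the dependent entries, the multiples being obtained by successive doubling. The cone $P$ contains the positive vector given by $\theta=\tau=\kappa=1$ and $\gamma_j=|l_j|+1$.

Apply Lemmas 3 and 4 with $h=8\beta$ and $k=1$. The grid can be taken with $N=O(\beta)$. We may therefore choose $\beta$, polynomial in the size of the formula, so that
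$$T\ge(3H)^G\quad\text{and}\quad T\ge200HN^5 .$$

Put $\omega(t)=T^6\sum_j(3H)^{G-j}\gamma_j$. Let $\eta^j\in\ker A$ have $\gamma_j=-1$, $\gamma_i=H^{i-j}$ for $i>j$, and all other independent entries zero. For $i>j$, its entries $\gamma_i$ and $\gamma_i-l_i$ are nonnegative. Thus $\eta^j$ is a feasible direction wherever $\gamma_j>\max\{l_j,0\}$. Moreover,
$$\omega(\eta^j)\le-T^6/2,\qquad\|\eta^j\|_\infty\le T^3.\tag{5}$$

It follows that, for any $(\theta,\tau)\in\mathbb R^2$, the circuit values minimize $\omega$ subject to $\gamma_j\ge\max\{l_j,0\}$ for all $j$. The minimum is convex and positively homogeneous in $(\theta,\tau)$. Gate $j$ is $H^j$-Lipschitz for the maximum norm, so the minimum is $T^7$-Lipschitz.

In the satisfiable case, let $t^*\in P$ consist of the circuit values at $(\theta^*,1)$, with $\kappa=T^2$. A subgradient of the minimum at $(\theta^*,1)$ yields $\mu,\mu'\in[-T^7,T^7]$ such that
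$$\omega(t)+\mu\theta+\mu'\tau\ge0\ \text{ on }P,\quad\text{with equality at }t^*.\tag{6}$$

*Step 3: the instance.* By Lemma 3(i), each entry $t_a$ can be read from an image of the form (4) as $\langle e[t_a],x\rangle$. Here $e[t_a]$ is $\pm\frac12$ times the difference of the indicators of a pixel in row $0$ and of a corner of the grid, so $\|e[t_a]\|\le1$. Define
$$\pi=T^6\sum_j(3H)^{G-j}e[\gamma_j]-T^7e[\theta].$$
Then $\|\pi\|\le2T^7$, and $\langle\pi,x\rangle=\omega(t)-T^7\theta$ on $\mathcal N$.

Let $t^\dagger\in\ker A$ have $\tau=o=1$, $\kappa=T^2$, and all other independent entries zero. Put $y^\dagger=Et^\dagger$ for ℓ₂-MIC and $y^\dagger=Et^\dagger+2u$ for ℓ₂-IC. With $\delta=\varepsilon_0T^{-10}$, set
$$x^\dagger=128\cdot\mathbf 1+\delta y^\dagger,\qquad b=x^\dagger+v_0-\delta\pi,\qquad\epsilon=\delta T .$$
These data are computable in polynomial time, and all pixel values lie in $[115,141]$.

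*Step 4: satisfiable formulas.* Let $y^*=Et^*+\theta^*u+z^*$ and $x^*=128\cdot\mathbf 1+\delta y^*$. Here $z^*=0$ for ℓ₂-MIC and $z^*=(2-\theta^*)u\in Z$ for ℓ₂-IC. The vectors $t^*$ and $t^\dagger$ agree in $\kappa$ and in all multiples of $\tau$ and $o$. Hence $\|t^*-t^\dagger\|_\infty\le3H$ and $\|y^*-y^\dagger\|\le6HN^2+2$. Define
$$
\begin{aligned}
\ell_2\text{-MIC:}\quad&\lambda=(\mu+T^7)/3,&&g=-\mu'T^{-7}e[T^7\tau],\\
\ell_2\text{-IC:}\quad&\lambda=-(\mu+T^7)/\Gamma,&&g=-\mu'T^{-7}e[T^7\tau]+\lambda r .
\end{aligned}
$$
Since $\Gamma\ge T^8$, we have $\|g\|\le2$ in both cases. Let $\alpha=(3+\delta\lambda,2)$ and $v=v_0+\delta(g-\pi)$.

By Lemma 4, $F_{\alpha,v}/\delta$ equals on $\mathcal N$ the left side of (6), plus the nonnegative term $4\lambda z(Q)$ for ℓ₂-MIC. So $F_{\alpha,v}\ge0$ everywhere by Lemma 2, and it vanishes at the pair corresponding to $x^*$. Thus $x^*=x_\alpha(x^*+v)$. Since $x^*+v-b=\delta(y^*-y^\dagger+g)$, Lemma 1(i) gives
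$$\|x_\alpha(b)-x^\dagger\|\le\delta\,(2\|y^*-y^\dagger\|+2)\le\delta T .$$
This is (a).

*Step 5: unsatisfiable formulas.* Suppose that for some positive weights $\alpha=\alpha^0+\delta(\lambda_1,\lambda_2)$ we have $x=x_\alpha(b)=x^\dagger+\delta\rho$ with $\|\rho\|<T^2$. Then $x\in\operatorname{int}C$. Put $v=b-x=v_0-\delta(\pi+\rho)$. By Lemma 1(ii), $F_{\alpha,v}\ge0$ everywhere and $F_{\alpha,v}(x,w)=0$ for some $w$. On $\mathcal N$,
$$F_{\alpha,v}/\delta=\lambda_1\Phi_1+\lambda_2\Phi_2+\langle\pi+\rho,\cdot\rangle .\tag{7}$$

Evaluating (7) at $(\mathbf 1_Q,0)$ gives $4\lambda_1\ge-T^2$. Let $t^\kappa\in P$ be the unit vector of the entry $\kappa$. At $(Et^\kappa,\mathcal D_1Et^\kappa)$ we have $\Phi_1=0$, $\Phi_2\ge1$ and $\langle\pi,Et^\kappa\rangle=0$. Hence $\lambda_2\ge-2N^2T^2$. Lemma 2 now applies and shows that $(x,w)\in\mathcal N$. Denote its parameter in $P$ by $\delta t$.

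The expression (7) is linear on $\mathcal N$. It cannot decrease when $t$ moves in a feasible direction with $z$ and $c$ fixed. If the direction preserves $\theta$, then $\Phi_1$ does not change.

Since $\kappa\ge T^2-\|\rho\|>0$, the direction $-t^\kappa$ is feasible. This gives $|\lambda_2|\le2N^2T^2$. If $\gamma_j>\max\{l_j,0\}$ for some $j$, then $\eta^j$ is feasible too. Using (5) and $\|\mathcal D_2y\|_1\le8N\|y\|$, we would obtain
$$T^6/2\le(8N|\lambda_2|+\|\rho\|)\,\|E\eta^j\|\le34N^5T^5,$$
contrary to the choice of $T$.

Therefore all gates have their circuit values, and $o=0$ by Step 1. The entry $T^2o$ is $0$ in $t$ and $T^2$ in $t^\dagger$. Hence $\|\rho\|\ge|\langle e[T^2o],\rho\rangle|=T^2$, a contradiction. So the error is at least $T\epsilon$ for all weights. Since $T=2^{\Omega(N)}$, this is (b).

For the last assertion, the error of any rational weights can be computed exactly, because convex quadratic programs are solvable in polynomial time [15]. □

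**Remark 2.** *Theorem 2 applies to a search over $\alpha_1$ alone, with $\alpha_2=2$ fixed. Its instances have $O(N^2)$ bits per pixel and an almost constant reference image. It makes no claim about 8-bit data.*

## 4. Selection of the Weights with a Fixed Ratio

A search along a ray through the origin is tractable, because the residual $b-x^\dagger$ locates the optimal scale.

**Theorem 3.** *Consider either model. Let $b\in C$, $x^\dagger\in[1,254]^n$, $\bar\alpha\in(0,\infty)^2$ and $\varepsilon\in(0,1)$ be rational. Put $\operatorname{err}(s)=\|x_{s\bar\alpha}(b)-x^\dagger\|$ for $s\ge0$, where $x_0(b)=b$. A number $s$ with $\operatorname{err}(s)\le(1+\varepsilon)\min\operatorname{err}$ can be found in time polynomial in the input size and in $1/\varepsilon$.*

**Proof.** Rescale so that $\min\{\bar\alpha_1,2\bar\alpha_2\}=1$, and write $R=R_{\bar\alpha}$. Since $\|Lw\|_1\le2\|w\|_1$,
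$$\tfrac12\|\mathcal D_2x\|_1\le R(x)\le\|\mathcal D_1x\|_1\le4N\|x\|.$$
By Lemma 1(iii), $\operatorname{err}$ is $4N$-Lipschitz.

Every first difference is at most $\|\mathcal D_2x\|_1$ in absolute value, so $\|x\|\le4N^2R(x)$ for $x\perp\mathbf 1$. The seminorm
$$R^\circ(v)=\max\{\langle v,x\rangle:\ R(x)\le1,\ x\perp\mathbf 1\}$$
therefore satisfies $R^\circ(v)\le4N^2\|v\|$. It is computable by linear programming. For $s\ge1020N^3\ge R^\circ(b)$, the restored image is the mean of $b$. Hence the minimum $e^*$ of $\operatorname{err}$ is attained at some $s^*$.

If $e^*\ge1$, a grid of step $\varepsilon/(4N)$ on $[0,1020N^3]$ contains a suitable $s$.

If $e^*<1$, then $x^*=x_{s^*\bar\alpha}(b)$ lies in $\operatorname{int}C$, so $b-x^*\in s^*\partial R(x^*)$. If $x^*$ is not constant, this forces $s^*=R^\circ(b-x^*)$. If it is constant, we may replace $s^*$ by that value without changing $x^*$. Put $\hat s=R^\circ(b-x^\dagger)$ and $\hat e=\operatorname{err}(\hat s)$. Then
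$$|\hat s-s^*|\le4N^2e^*,\qquad e^*\le\hat e\le17N^3e^* .$$
If $\hat e=0$, take $s=\hat s$. Otherwise a grid of step $\varepsilon\hat e/(68N^4)$ on $\{s\ge0:|s-\hat s|\le4N^2\hat e\}$ contains a suitable $s$.

The two grids have $O(N^6/\varepsilon)$ points in total. We evaluate all of them exactly [15] and return the best. □

## 5. Conclusions

The ℓ₂-IC and ℓ₂-MIC models differ only in whether the auxiliary field must be a gradient. This constraint raises the worst-case sensitivity to the weights from order $N^{3/2}$ to an exponential in the number of pixels. In both models, with rational pixel values of unrestricted precision, the optimal PSNR is NP-hard to approximate within $cN$ decibels. Fixing the ratio of the weights removes this obstruction for reference images with values in $[1,254]$.
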